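# Constant Momentum and Small Batches for Clipping with Error Feedback: The Exact Order of the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clip21-SGD2M combines clipping, error feedback and two momentum parameters to train privately on arbitrarily heterogeneous data. Its guarantees need the client momentum parameter $\beta$ to vanish with the number of rounds, yet it is run with a fixed $\beta$ and a fixed batch size $b$. We determine the accuracy it can reach in this regime. The momentum buffer fluctuates by $\sigma\sqrt{\beta/b}$, and existing lower bounds suggest an error floor of that size. We show that for $\sigma$-sub-Gaussian stochastic gradients that are Lipschitz in mean, the floor on the gradient norm, in the worst case over clipping thresholds, is
$$\Theta\Big(\sigma\,\frac{\beta}{b}\sqrt{\log\frac{eb}{\beta}}\Big).$$
Accuracy $\epsilon$ therefore takes an effective batch size of $\widetilde\Theta(\sigma/\epsilon)$ rather than $\sigma^2/\epsilon^2$. The main tool is an inequality for clipped sums of independent vectors that holds in every dimension, for every covariance and at every threshold. It also shows that the geometric median of a sum of independent centered vectors of norm at most one lies within an absolute constant of the origin.

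## 1 Introduction

Differentially private (DP) federated training clips every client message before adding noise. On heterogeneous data, clipping moves the fixed points of gradient descent. Khirirat et al. (2023) removed this bias for exact gradients by clipping the difference between the gradient and a learned shift. Islamov et al. (2025) handled stochastic gradients with Clip21-SGD2M, which adds a client momentum $\beta$ and a server momentum $\hat\beta$.

Their analysis sends $\beta$ to zero and keeps $\beta\sigma$ below the threshold $\tau$. Their experiments use $\beta\ge0.1$ and thresholds as small as $10^{-5}$. When $\beta$ is fixed and $\tau$ is small, the noise keeps clipping active, and the shift tracks a median of the momentum buffer instead of its mean. This raises a question:

> *With the client momentum and the batch size held fixed, how close to stationarity can Clip21-SGD2M get?*

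The natural guess is the standard deviation of the buffer. Indeed, Theorem 1 of Islamov et al. (2025) indicates that, without momentum, accuracy $\epsilon$ needs batch size $\Omega(\sigma^2/\epsilon^2)$. Its proof, however, models a batch by rescaling a three-point distribution. Averaging real samples also makes the noise more symmetric, and we show that this changes the exponent.

**Our contributions.** Let $N=b/\beta$ and $\nu=\sigma\sqrt{\log(eN)}/N$.

- For small thresholds, no stepsize or server momentum takes Clip21-SGD2M below gradient norm $\Omega(\nu)$ on a one-dimensional convex problem (Theorem 1).
- Clipping a sum of independent bounded vectors creates a bias of the order of a single summand. The constant is absolute (Theorem 2).
- Clip-SGD with any threshold and batch size $\widetilde\Theta(\sigma/\epsilon)$ visits an $\epsilon$-stationary point within the sample complexity of SGD (Theorem 3).
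- For every fixed $\beta$, $b$ and $\tau$, Clip21-SGD2M reaches the floor $\mathcal O(\nu)$ under arbitrary heterogeneity. Under local DP it keeps the known dependence on dimension, number of clients and privacy budget (Theorem 4, Corollary 2).

### 1.1 Problem Formulation and Assumptions

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The first two assumptions are those of Islamov et al. (2025).

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(x^0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.** For all $i$ and $x$, the noise $\theta=\nabla f_i(x,\xi)-\nabla f_i(x)$ satisfies $\mathbb E\theta=0$ and $\mathbb E\exp(\|\theta\|^2/\sigma^2)\le e$. All samples $\xi$ are independent.

Momentum mixes gradients taken at different points. To compare them we add one condition, used only when $\beta<1$.

**Assumption 3.** $\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(y,\xi)\|\le L\|x-y\|$ for all $i,x,y$.

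Write $\operatorname{clip}_\tau(x)=x\min\{1,\tau/\|x\|\}$. Let $G_i^t(x)=\frac1b\sum_{j=1}^b\nabla f_i(x,\xi_{ij}^t)$ be the mini-batch gradient.

**Algorithm 1: Clip21-SGD2M** (Islamov et al., 2025). Set $g^0=g_i^0=v_i^0=0$. For $t=1,\dots,T$:
$$\begin{aligned}
x^t&=x^{t-1}-\gamma g^{t-1}, & v_i^t&=(1-\beta)v_i^{t-1}+\beta G_i^t(x^t),\\
c_i^t&=\operatorname{clip}_\tau(v_i^t-g_i^{t-1}), & g_i^t&=g_i^{t-1}+\hat\beta c_i^t,\\
g^t&=g^{t-1}+\tfrac{\hat\beta}{n}\textstyle\sum_i(c_i^t+\omega_i^t), & \omega_i^t&\sim\mathcal N(0,\sigma_\omega^2I).
\end{aligned}$$

The case $\beta=\hat\beta=1$ is Clip21-SGD. For $n=1$, Clip-SGD is $x^{t+1}=x^t-\gamma\operatorname{clip}_\tau(G_1^t(x^t))$, and for this method we set $\beta=1$. Throughout,
$$N=\frac b\beta,\qquad s=\frac{\sigma}{\sqrt N},\qquad \nu=\frac{\sigma\sqrt{\log(eN)}}{N}\le s .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

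### 1.2 Related Work

| Method | Setting | Floor on $\lVert\nabla f\rVert$ |
|---|---|---|
| Clip-SGD (Koloskova et al., 2023) | bounded variance, $n=1$ | $\min\{\sigma/\sqrt b,\ \sigma^2/(b\tau)\}$ |
| Idealized Clip21-SGD (Islamov et al., 2025) | noise rescaled by $1/\sqrt b$ | $\Omega(\sigma/\sqrt b)$ |
| Clip21-SGD2M (Islamov et al., 2025) | sub-Gaussian, $\beta\to0$ | none |
| Clip-SGD (**this work**) | sub-Gaussian, $n=1$ | $\widetilde\Theta(\sigma/b)$ |
| Clip21-SGD2M (**this work**) | sub-Gaussian, fixed $\beta$ | $\widetilde\Theta(\sigma\beta/b)$ |

*Table 1. Error floors without DP noise. The last two rows are worst cases over $\tau$.*

**Clipping and Error Feedback.** Shulgin et al. (2025) replace clipping by smoothed normalization and use exact gradients. Islamov et al. (2026) add Byzantine robustness to Clip21-SGD2M, again tuning both momenta. We know of no earlier guarantee for fixed $\beta$ and arbitrary $\tau$. For small $\tau$, the shift update is the geometric median iteration studied by Cardot et al. (2013).

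**Bias of Clipping.** Clipping preserves descent under symmetric noise (Chen et al., 2020). Hazan et al. (2015) analyze normalized SGD with batches of order $1/\epsilon^2$, and use rare large gradients to show that order $1/\epsilon$ is necessary. Our lower bound uses the same kind of noise.

**Means and Medians.** For scalars, a bias of order $1/b$ is classical (Jogdeo and Samuels, 1968). Yin et al. (2018) and Safaryan and Richtárik (2021) obtain it coordinate by coordinate from the Berry–Esseen theorem, for median aggregation and for signSGD. Minsker (2019) applies normal approximation to medians of means. These works are the closest precedents for Theorem 2.

Euclidean clipping does not separate over coordinates. The dimension-free bound of Minsker and Strawn (2023) on the bias of the geometric median is of order $1/\sqrt b$, under density conditions. Berry–Esseen bounds for balls and convex sets involve an effective rank or whitened summands (Naumov et al., 2026; Ling, 2026). They do not cover nearly degenerate covariances, which are the hardest case here.

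## 2 Non-Convergence with Fixed Momentum and Batch Size

The lower bound of Islamov et al. (2025) concerns an idealized method whose shift is the exact gradient. The next result concerns Algorithm 1 itself.

**Theorem 1.** *Let $L,\sigma>0$, $\beta\in(0,1]$, $b\ge1$ and $n=d=1$. There is a convex problem satisfying Assumptions 1–3 with the following property. If $\tau\le c\nu$ and $\hat\beta\tau\le c\beta\nu$, then for every $\gamma>0$, Algorithm 1 with $\sigma_\omega=0$ satisfies*
$$\Pr\big(\|\nabla f(x^t)\|\ge c\nu\big)\ge\tfrac12\quad\text{for all }t\ge C/\beta,\qquad \mathbb Ef(x^t)\to\infty .$$
*The same holds for Clip-SGD whenever $\tau\le c\nu$.*

For $\tau\le c\beta\nu$, the theorem covers every choice of $\gamma$ and $\hat\beta$, including choices that depend on the horizon. If only the variance is bounded, the same proof gives a floor of order $s$. Light tails are therefore necessary for the improvement that follows.

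## 3 Bias of Clipping and Convergence Results

### 3.1 Analysis of a Single Clipping Step

**Theorem 2.** *Let $S$ be a finite sum of independent centered random vectors in $\mathbb R^d$, each of norm at most $M$, and let $V=\mathbb E\|S\|^2$. For every $\tau>0$,*
$$\|\mathbb E\operatorname{clip}_\tau(S)\|\le\frac{CM\tau}{\tau+\sqrt V},\tag{1}$$
$$\langle\mu,\mathbb E\operatorname{clip}_\tau(\mu+S)\rangle\ge\frac{c\,\tau\|\mu\|^2}{\tau+\sqrt V+\|\mu\|}\qquad\text{whenever }\|\mu\|\ge CM.\tag{2}$$

A second-moment argument gives (2) only for $\|\mu\|\gtrsim\sqrt V$, where the signal exceeds the whole noise. Here it only has to exceed one summand.

Dividing (2) by $\tau$ and letting $\tau\to0$ gives the corresponding inequality for $x/\|x\|$. The convex function $\mu\mapsto\mathbb E\|\mu+S\|$ therefore increases strictly along every ray beyond radius $CM$. Hence **every geometric median of $S$ has norm at most $CM$**.

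*Proof sketch.* We split clipping into a smooth normalization and a remainder with a kink. The smooth part is an average of signs of random projections, so the scalar Berry–Esseen theorem applies. For the kink, Stein's method yields a linear differential equation in the squared radius, whose solution is bounded uniformly over covariances. See Appendices B and D.

**Corollary 1.** *Let $S=\sum_ja_j\theta_j$, where the $\theta_j$ are independent and as in Assumption 2, $0<a_j\le1/N$ and $\sum_ja_j\le1$. There is an absolute constant $C_0$ such that, for every $\tau>0$, we have $\|\mathbb E\operatorname{clip}_\tau(S)\|\le C_0\nu$ and*
$$\langle\mu,\mathbb E\operatorname{clip}_\tau(\mu+S)\rangle\ge\frac{c\,\tau\|\mu\|^2}{\tau+s+\|\mu\|}\qquad\text{whenever }\|\mu\|\ge C_0\nu.$$

### 3.2 Analysis without Error Feedback

**Theorem 3.** *Let $n=1$, let Assumptions 1 and 2 hold, and let $\epsilon\ge C_0\nu$. For every $\tau>0$ there is a stepsize for which the first time $\mathcal T$ at which Clip-SGD satisfies $\|\nabla f(x^t)\|\le\epsilon$ obeys*
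$$\mathbb E\mathcal T\le C\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{b\,\epsilon^4}\Big).$$

For $\epsilon\le c\sigma$, a batch of size $b\asymp(\sigma/\epsilon)\sqrt{\log(\sigma/\epsilon)}$ thus gives the sample complexity $\mathcal O(L\Delta\sigma^2/\epsilon^4)$ of SGD at every threshold. By Theorem 1, no smaller order of batch size works for all thresholds.

### 3.3 Analysis with Error Feedback and DP-Noise

Let $B=\max_i\|\nabla f_i(x^0)\|$ and define
$$\Lambda=\sqrt{L\Delta}+B+s+\tau,\qquad\rho=\frac{\sigma_\omega\sqrt d}{\tau\sqrt{nT}}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and Assumption 3 if $\beta<1$. Fix any $\beta\in(0,1]$, $b\ge1$, $\tau>0$, $T\ge1$ and $\alpha\in(0,1)$. There are $\gamma$ and $\hat\beta$ such that, with probability at least $1-\alpha$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\|\nabla f(x^t)\|^2\le C\nu^2+\widetilde{\mathcal O}\Big(\frac{\Lambda^2}{\sqrt{\beta T}}+\frac{\Lambda^2}{\beta T}+\frac{\Lambda^3}{\tau T}+\Lambda^2(\rho^{2/3}+\rho)\Big),\tag{3}$$
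*where $\widetilde{\mathcal O}$ hides absolute constants and powers of $\log(12nNT/\alpha)$.*

*Proof sketch.* Over a window of $\widetilde{\mathcal O}(1/\beta)$ rounds, the iterate and the shift barely move. The buffer is then close to a weighted sum of independent vectors. Corollary 1 pulls the shift toward $\nabla f_i$ whenever the two are more than $2C_0\nu$ apart. See Appendix F.

Theorems 1 and 4 together identify the floor as $\Theta(\nu)$, including the logarithm.

**Remark.** Without DP noise, one may instead fix $\hat\beta=1$ and tune $\tau$ (Appendix F). In particular, Clip21-SGD, which has no momentum, reaches accuracy $\epsilon$ with $b=\widetilde{\mathcal O}(\sigma/\epsilon)$ under Assumptions 1 and 2 alone.

**Corollary 2.** *Let $\varepsilon_{\rm p},\delta\in(0,1)$ and $\sigma_\omega=4\tau\sqrt{T\log(e/\delta)}/\varepsilon_{\rm p}$. Then each client's messages are $(\varepsilon_{\rm p},\delta)$-DP with respect to any change of its data, and (3) holds with $\rho=4\sqrt{d\log(e/\delta)}/(\sqrt n\,\varepsilon_{\rm p})$.*

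Up to logarithms, this is the dependence on $d$, $n$ and $\varepsilon_{\rm p}$ that Islamov et al. (2025) obtain with vanishing $\beta$.

## 4 Conclusion and Future Work

Under light-tailed noise, the bias of clipping is essentially linear in $\beta/b$, whatever the dimension and the heterogeneity. Our bounds are sharp for this floor, but we do not claim that the vanishing terms in (3) are optimal. In particular, unlike the rate for vanishing $\beta$, they show no speed-up in $n$. It also remains open whether Assumption 3 can be dropped, and what the floor is when $\beta$, $\hat\beta$ and $\tau$ are all fixed.

## A Notation

In Appendices B and D, $S=\sum_jX_j$ is as in Theorem 2, and we may assume $V>0$. Its covariance $\Sigma$ has top eigenvalue $\lambda$ with unit eigenvector $w_1$. Let $X_j'$ be independent copies of the $X_j$, and put $D_j=X_j'-X_j$. The variables $\zeta\sim\mathcal N(0,I_d)$ and $\zeta_0\sim\mathcal N(0,1)$ are independent of each other and of everything else.

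We use two classical results.

- **Berry–Esseen.** If $U_j$ are independent centered real variables with $v=\sum\mathbb EU_j^2>0$, the distribution functions of $\sum U_j$ and $\mathcal N(0,v)$ differ by at most $Cv^{-3/2}\sum\mathbb E|U_j|^3$.
- **Kingman (1962).** If $\Xi_k$ are i.i.d. with negative mean, then $\mathbb E\sup_{t\ge0}\sum_{k=1}^t\Xi_k\le\operatorname{Var}\Xi_1/(2|\mathbb E\Xi_1|)$.

## B Useful Lemmas

The first lemma follows the method of Esseen (1968).

**Lemma 1.** *For $R\ge M$ and any $x$, $\Pr(\|S-x\|\le R)\le CR/\sqrt V$. If $\lambda\le V/2$, this probability is at most $CR^2/V$.*

*Proof.* Define a probability measure $\pi$ and nonnegative functions $Q_z$ of $\zeta$ by
$$\pi(dz)=\frac{\|z\|^2}{2V}\sum_j\Pr(D_j\in dz),\qquad Q_z=\frac{V\big(1-\cos(\langle\zeta,z\rangle/R)\big)}{\|z\|^2}.$$
Since $|u|\le e^{-(1-|u|^2)/2}$,
$$\Pr(\|S-x\|\le R)\le\sqrt e\,\mathbb Ee^{-\|S-x\|^2/(2R^2)}\le\sqrt e\,\mathbb E_\zeta\prod_j\big|\mathbb Ee^{\mathrm i\langle\zeta,X_j\rangle/R}\big|\le\sqrt e\,\mathbb E_\zeta e^{-\int Q_z\,d\pi}.$$
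For $0<r\le2R$,
$$\int_{\mathbb R}e^{-y^2/4}\exp\Big(-\frac{V(1-\cos(ry/R))}{6r^2}\Big)dy\le\frac{CR}{\sqrt V}.\tag{4}$$
Indeed, the second factor has period greater than $3$ and integral at most $CR/\sqrt V$ over each period. Jensen's inequality and (4) give the first claim.

For the second claim, let $\hat z=z/\|z\|$, so that $\int\hat z\hat z^\top d\pi=\Sigma/V$. Under $\pi\otimes\pi$, the mean of $\langle\hat z,\hat z'\rangle^2$ is $\operatorname{tr}\Sigma^2/V^2\le1/2$. The event $\langle\hat z,\hat z'\rangle^2\le3/4$ thus has probability at least $1/3$. Let $\pi_2$ be the law conditioned on this event. Then $\int Q_z\,d\pi\ge\frac16\int(Q_z+Q_{z'})\,d\pi_2$. On the event, $(\langle\zeta,\hat z\rangle,\langle\zeta,\hat z'\rangle)$ has density at most $e^{-(y^2+y'^2)/4}$. Apply Jensen's inequality under $\pi_2$, and then (4) twice. ∎

The next lemma is an approximate integration by parts. It uses Stein's exchangeable pairs, with a symmetrization as in Shao and Zhang (2019).

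**Lemma 2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ and $p:\mathbb R^d\to\mathbb R^d$ be measurable and locally bounded. Suppose $\varphi(S+D_j)\ge\varphi(S)+\langle p(S),D_j\rangle-r_j$ for random variables $r_j\ge0$. For any $w$, with $d_j=\langle w,D_j\rangle$,*
$$\big|\mathbb E[\langle w,S\rangle\varphi(S)]-\mathbb E\langle\Sigma w,p(S)\rangle\big|\le3M\|\Sigma^{1/2}w\|\sqrt{\mathbb E\|p(S)\|^2}+\sum_j\mathbb E[|d_j|r_j].$$

*Proof.* Put $\Delta_j=\varphi(S+D_j)-\varphi(S)$. Exchanging $X_j$ and $X_j'$ shows that
$$\mathbb E[\langle w,S\rangle\varphi(S)]=\tfrac12\sum_j\mathbb E[d_j\Delta_j],\qquad\mathbb E[|d_j|\Delta_j]=0.$$
The remainder $E_j=\Delta_j-\langle p(S),D_j\rangle$ satisfies $|E_j|\le E_j+2r_j$. Let $U=\frac12\sum d_jD_j$ and $U'=\frac12\sum|d_j|D_j$, so that $\mathbb EU=\Sigma w$ and $\mathbb EU'=0$. The left side of the claim is
$$\Big|\mathbb E\langle p(S),U-\mathbb EU\rangle+\tfrac12\sum_j\mathbb E[d_jE_j]\Big|\le|\mathbb E\langle p(S),U-\mathbb EU\rangle|-\mathbb E\langle p(S),U'\rangle+\sum_j\mathbb E[|d_j|r_j].$$
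Both $U-\mathbb EU$ and $U'$ are sums of independent centered vectors, with second moment at most $M^2\sum\mathbb Ed_j^2=2M^2\|\Sigma^{1/2}w\|^2$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** *For every $R>0$, $\ \|\mathbb E[S(1-\|S\|^2/R^2)_+]\|\le CM\min\{1,R/\sqrt V\}$.*

*Proof.* If $R\le M$, the left side is at most $R\Pr(\|S\|\le M)$, and Lemma 1 suffices. Otherwise, rescale so that $R=1\ge M$.

*Step 1: a differential equation.* For $u\in[0,1]$, let $m(u)=\mathbb E[S(u-\|S\|^2)_+]$. This function is Lipschitz, and $m'(u)=\mathbb E[S\mathbf 1\{\|S\|^2<u\}]$ almost everywhere. Apply Lemma 2 with
$$\varphi(x)=(u-\|x\|^2)_+,\qquad p(x)=-2x\mathbf 1\{\|x\|^2<u\},\qquad r_j=\|D_j\|^2\mathbf 1\{\|S-X_j\|\le2\}.$$
The last event is independent of $D_j$ and has probability at most $P=\Pr(\|S\|\le3)$. By Cauchy–Schwarz, $\sum\mathbb E[|d_j|\|D_j\|^2]\le4M\|\Sigma^{1/2}w\|\sqrt V$. Since $w$ is arbitrary,
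$$m(u)+2\Sigma m'(u)=\Sigma^{1/2}k(u),\qquad\|k(u)\|\le K:=CM(\sqrt P+\sqrt VP).$$
Solving on the range of $\Sigma$ with $m(0)=0$ gives
$$m(1)=\tfrac12\int_0^1\Sigma^{-1/2}e^{-(1-u)\Sigma^{-1}/2}k(u)\,du.\tag{5}$$
Since $\sup_{l>0}l^{-1/2}e^{-t/(2l)}\le t^{-1/2}$, we get $\|m(1)\|\le K$. Lemma 1 gives $K\le CM$ always, and $K\le CM/\sqrt V$ if $\lambda\le V/2$. This proves the bound $CM$ in general, and proves the lemma unless $\lambda>V/2>1$.

*Step 2: one dominant direction.* Suppose $\lambda>V/2>1$. By (5), $|\langle w_1,m(1)\rangle|\le CM/\sqrt\lambda$. It remains to bound $\langle w,m(1)\rangle$ for a unit vector $w\perp w_1$.

Decompose $x=(y,z)$, $S=(Y,Z)$ and $D_j=(d_j,D_j^\perp)$ along $w_1$ and $w_1^\perp$. We may assume $V_\perp=\mathbb E\|Z\|^2>0$. With $q=1-\|z\|^2$, define
$$\kappa(q)=\mathbb E(q-\lambda\zeta_0^2)_+,\qquad\psi(y,q)=e^{y^2/(2\lambda)}\int_0^y\big[(q-t^2)_+-\kappa(q)\big]e^{-t^2/(2\lambda)}dt.$$
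The function $\varphi(y,z)=\langle w,z\rangle\psi(y,q)$ satisfies
$$\lambda\,\partial_y\varphi-y\varphi=\lambda\langle w,z\rangle\big[(1-\|x\|^2)_+-\kappa(q)\big].\tag{6}$$

We need bounds on the derivatives of $\psi$, which is odd in $y$ and vanishes for $q\le0$. Let $I(y,q)=\int_0^y(q-t^2)_+e^{-t^2/(2\lambda)}dt$. For $y\ge0$ and $0<q\le1$,
$$\partial_qI=\int_0^{\min\{y,\sqrt q\}}e^{-t^2/(2\lambda)}dt,\qquad\sqrt\lambda\,\kappa(q)=\sqrt{2/\pi}\,I(1,q).$$
For $0\le y\le1$, $\psi$ is a combination of $I(y,q)$ and $I(1,q)$ whose coefficients are bounded together with two derivatives. For $y\ge1$,
$$\psi=\sqrt\lambda\,\kappa(q)\int_0^\infty e^{-ty/\sqrt\lambda-t^2/2}dt.$$
Hence $\psi$ is $C^1$ and piecewise $C^2$. With $\omega(y)=\mathbf 1\{|y|\le1\}+\lambda^{-1/2}$,
$$|\psi|,|\psi_q|\le C,\qquad|\psi_y|,|\psi_{yq}|\le C\omega,\qquad|\psi_{yy}|\le C\omega^2,\qquad|\psi_{qq}|\le Cq^{-1/2}.$$
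So along any line with direction $(\dot y,\dot z)$, except at finitely many points,
$$|\varphi''|\le C\,\mathbf 1\{\|z\|<1\}\big(\omega^2\dot y^2+\|\dot z\|^2+q^{-1/2}\langle z,\dot z\rangle^2\big).$$

To cancel the singular term, take $\varphi_0=q_+^{3/2}$. For $q>0$ it satisfies $\varphi_0''=3q^{-1/2}\langle z,\dot z\rangle^2-3q^{1/2}\|\dot z\|^2$. Thus $\varphi_0$ and $\varphi+C\varphi_0$ are $C^1$, have gradients bounded by an absolute constant, and have second derivatives at least $-C(\omega^2\dot y^2+\mathbf 1\{\|z\|<1\}\|\dot z\|^2)$.

The segment from $S$ to $S+D_j$ stays within distance $1$ of $S-X_j=:(Y^j,Z^j)$. Lemma 2, in direction $w_1$ and with $p$ the gradient, therefore applies to both functions with
$$r_j=C\big(\mathbf 1\{|Y^j|\le2\}+\lambda^{-1}\big)d_j^2+C\,\mathbf 1\{\|Z^j\|\le2\}\|D_j^\perp\|^2.$$
By independence and Lemma 1, applied to $Y$ and to $Z$ with radius $3$,
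$$\sum_j\mathbb E[|d_j|r_j]\le\frac{CM\lambda}{\sqrt\lambda}+\frac{CM\sqrt{\lambda V_\perp}}{\sqrt{V_\perp}}\le CM\sqrt\lambda.$$
Subtracting the two estimates and using (6),
$$\big|\langle w,m(1)\rangle-\mathbb E[\langle w,Z\rangle\kappa(1-\|Z\|^2)]\big|\le CM/\sqrt\lambda.$$
Finally, condition on $\zeta_0$ in the definition of $\kappa$, and apply the general bound $CM$ to $Z$ with $R^2=1-\lambda\zeta_0^2$ when this is positive. The last expectation is then at most $CM\Pr(\lambda\zeta_0^2<1)\le CM/\sqrt\lambda$ in absolute value. ∎

**Lemma 4.** *Let $\phi_a(x)=x/\sqrt{a^2+\|x\|^2}$ with $a>0$, and let $G\sim\mathcal N(0,\Sigma)$. For every $\mu$,*
$$\|\mathbb E\phi_a(\mu+S)-\mathbb E\phi_a(\mu+G)\|\le CM/\sqrt V.$$

*Proof.* By rotation invariance,
$$\phi_a(x)=\sqrt{\pi/2}\;\mathbb E\big[\zeta\operatorname{sign}(\langle\zeta,x\rangle+a\zeta_0)\big].\tag{7}$$
Apply Berry–Esseen conditionally on $(\zeta,\zeta_0)$. The component of the difference along a unit vector $w$ is at most
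$$C\sum_j\mathbb E\big[|\langle\zeta,w\rangle|\,|\langle\zeta,X_j\rangle|^3\langle\zeta,\Sigma\zeta\rangle^{-3/2}\big].$$
Insert $v^{-3/2}=(2\pi)^{-1/2}\int_0^\infty\sqrt t\,e^{-tv/2}dt$. The exponential factor turns the law of $\zeta$ into $\mathcal D(t)\cdot\mathcal N(0,A_t)$, where $A_t=(I+t\Sigma)^{-1}$ and $\mathcal D(t)=\sqrt{\det A_t}$. By Hölder's inequality, it suffices to bound
$$\mathcal I=\int_0^\infty\sqrt t\,\mathcal D(t)\sum_j\mathbb E\langle X_j,A_tX_j\rangle^{3/2}dt.$$

Suppose $\lambda\le V/2$. The sum is at most $M\operatorname{tr}(\Sigma A_t)=-2M\mathcal D'/\mathcal D$. Concavity of the logarithm gives $\mathcal D(t)\le(1+tV/2)^{-1}$. Integration by parts yields $\mathcal I\le M\int_0^\infty t^{-1/2}\mathcal D\,dt\le CM/\sqrt V$.

Suppose $\lambda>V/2$, and write $\mathcal D=(1+t\lambda)^{-1/2}\mathcal D_\perp$. Separating the coordinate along $w_1$, the sum is at most $\sqrt2M\big(\lambda(1+t\lambda)^{-3/2}-2\mathcal D_\perp'/\mathcal D_\perp\big)$. Hence
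$$\mathcal I\le CM\int_0^\infty\Big(\frac{\lambda\sqrt t}{(1+t\lambda)^2}-\frac{\mathcal D_\perp'(t)}{\sqrt\lambda}\Big)dt\le\frac{CM}{\sqrt\lambda}.\qquad∎$$

## C Proof of Theorem 1 (Non-Convergence)

**The instance.** Put $p=2^{-10}/N$, $J=\sigma\sqrt{\log(1/p)}$ and $a=Jp\ge2^{-10}\nu$. Let $f'(x)=\operatorname{clip}_{a/8}(Lx)$ and $x^0=a/(8L)$, so that $f'=a/8$ on $[x^0,\infty)$. The noise is additive: it equals $J-a$ with probability $p$ and $-a$ otherwise. It is centered, and $\mathbb Ee^{\theta^2/\sigma^2}\le1+e^p\le e$. Assumptions 1–3 therefore hold.

Write $h=\hat\beta\tau$. For small $c$, the hypotheses give $\tau\le a/8$ and $h\le\beta a/2128$.

**A queue for the shift.** Let $m_t\sim\mathrm{Bin}(b,p)$ count the large samples in round $t$. For $t\ge2/\beta$ we have $(1-\beta)^t\le1/7$, so
$$v^t\le-\tfrac34a+U^t,\qquad U^t=2^{10}a\sum_{k=1}^t(1-\beta)^{t-k}m_k.$$
Call round $t$ *bad* if $t<2/\beta$ or $U^t>a/4$. In any other round $v^t\le-a/2$, and there are two cases. If $g^{t-1}\ge-3a/8$, then $g^t=g^{t-1}-h$. Otherwise $g^t<-3a/8$, because $g^t$ lies between $g^{t-1}$ and $v^t$.

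Set $l_t=\min\{ht/2,a/4\}$ and $Q^t=(g^t+l_t)_+/h$. Then $Q^0=0$ and
$$Q^t\le\big(Q^{t-1}-\tfrac12+2\cdot\mathbf 1\{t\text{ is bad}\}\big)_+.$$
Let $R^t=\sum_{k=1}^t(1-\beta/2)^{t-k}m_k$. Subadditivity of the square root gives $2\cdot\mathbf 1\{U^t>a/4\}\le4\sqrt{U^t/a}\le128R^t$. Unrolling the recursion,
$$Q^t\le\frac4\beta+\max_{0\le j\le t}\sum_{k=j+1}^t\big(128R^k-\tfrac12\big).$$
A maximizing $j$ satisfies $128R^j\le1/2$. Also, $\sum_{k=j+1}^tR^k\le\frac2\beta\big(R^j+\sum_{k=j+1}^tm_k\big)$. Therefore
$$Q^t\le\frac5\beta+\max_{0\le j\le t}\sum_{k=j+1}^t\Xi_k,\qquad\Xi_k=\frac{256}\beta m_k-\frac12.$$
The $\Xi_k$ are i.i.d. with mean $-1/4$ and variance at most $64/\beta$. Kingman's bound gives $\mathbb EQ^t\le133/\beta$.

**Conclusion.** We have $x^t-x^0\ge\gamma\sum_{k<t}(l_k-hQ^k)$, and $\sum_{k<t}l_k\ge t\,l_{t-1}/2$ by concavity. For $t\ge1+1064/\beta$ we have $l_{t-1}\ge532h/\beta$. Markov's inequality then gives $\Pr(x^t\ge x^0)\ge1/2$. Moreover $\mathbb Ex^t\to\infty$, so $\mathbb Ef(x^t)\to\infty$ by convexity.

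Clip-SGD moves by $+\gamma\tau$ when $m_t=0$, which has probability at least $1-2^{-10}$, and by at least $-\gamma\tau$ otherwise. The same conclusions follow. If only the variance is bounded, take $J=\sigma/\sqrt p$, which gives $a=s/32$. ∎

## D Proof of Theorem 2 and Corollary 1 (Bias of Clipping)

**Proof of (1).** Let $k_0(u)=\min\{1,\tau/\sqrt u\}$ and $k_1(u)=k_0(u)-\tau/\sqrt{\tau^2+u}$. Both satisfy
$$k(u)=\int_0^\infty(1-u/v)_+\,v\,dk'(v),$$
where the measure $dk'$ has an atom at $\tau^2$. Direct calculation gives $\int v\,|dk_0'|=2$. Since $|k_1''(v)|\le C\tau^3v^{-7/2}$ for $v>\tau^2$, we also have $\int v^{3/2}|dk_1'|\le C\tau$. Now
$$\operatorname{clip}_\tau(x)=x\,k_0(\|x\|^2)=\tau\phi_\tau(x)+x\,k_1(\|x\|^2).$$
The first expression and Lemma 3 bound $\|\mathbb E\operatorname{clip}_\tau(S)\|$ by $CM$. The second, with Lemmas 3 and 4 and $\mathbb E\phi_\tau(G)=0$, bounds it by $CM\tau/\sqrt V$. Together they give (1).

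**Proof of (2).** Write $\mu=mw$ with $\|w\|=1$, and let
$$\Gamma=\langle w,\mathbb E\operatorname{clip}_\tau(\mu+S)-\mathbb E\operatorname{clip}_\tau(S)\rangle.$$

*Case $m\ge8\sqrt V$.* With probability at least $15/16$ we have $\|S\|\le m/2$, and then $\langle w,\operatorname{clip}_\tau(\mu+S)\rangle\ge\frac{\sqrt3}4\min\{\tau,m\}$. The inner product is negative only if $\|S\|>m$, and then it is at least $-\min\{\tau,m\}\|S\|^2/m^2$. Its mean is therefore at least $\frac14\min\{\tau,m\}$.

*Case $m<8\sqrt V$ and $\tau\ge10\sqrt V$.* With probability at least $3/4$, neither $S$ nor $\mu+S$ is clipped. Clipping is a monotone map, so $\Gamma\ge3m/4$. Combine this with (1) and $m\ge CM$.

*Case $m<8\sqrt V$ and $\tau<10\sqrt V$.* Let $a=\eta\tau$, with $\eta\in(0,1]$ chosen below, and let $\Phi$ be the standard normal distribution function. By (7),
$$\langle w,\mathbb E\phi_a(\mu+G)\rangle=\sqrt{\tfrac\pi2}\;\mathbb E\Big[\langle\zeta,w\rangle\Big(2\Phi\Big(\frac{m\langle\zeta,w\rangle}{\sqrt{a^2+\langle\zeta,\Sigma\zeta\rangle}}\Big)-1\Big)\Big]\ge\frac{cm}{\sqrt V}.$$
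Indeed, the integrand is nonnegative, and $\{|\langle\zeta,w\rangle|\ge1,\ \langle\zeta,\Sigma\zeta\rangle\le10V\}$ has probability at least $1/5$. For $m\ge CM$, Lemma 4 now gives
$$\langle w,\mathbb E\phi_a(\mu+S)-\mathbb E\phi_a(S)\rangle\ge cm/\sqrt V,$$
with $c$ independent of $\eta$. Comparing radial and tangential eigenvalues shows that, for $\|x\|\ne\tau$,
$$\tau\nabla\phi_a(x)\preceq\eta^{-1}\nabla\operatorname{clip}_\tau(x)+\eta^2\min\{1,\tau/\|x\|\}^3I.$$
Integrating along the segment from $S$ to $S+\mu$,
$$\frac{c\tau m}{\sqrt V}\le\frac\Gamma\eta+\eta^2\int_\tau^\infty\frac{3\tau^3}{R^4}\;\mathbb E\int_0^m\mathbf 1\{\|S+tw\|\le R\}\,dt\,dR.$$
The expectation is at most $CmR/\sqrt V$. For $R\ge M$ this is Lemma 1. For $R<M\le m$, the inner integral is at most $2R\,\mathbf 1\{\|S\|\le2m\}$, and Lemma 1 applies again.

The last term is thus at most $C\eta^2\tau m/\sqrt V$. A small absolute $\eta$ gives $\Gamma\ge c\tau m/\sqrt V$. Combine this with (1) and $m\ge CM$. ∎

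**Proof of Corollary 1.** Let $K$ be a large absolute constant, and put $p_j=a_j/(KN)$ and $J_j=\sigma\sqrt{\log(e/p_j)}$. Let $A_j$ be the union of $\{\|\theta_j\|>J_j\}$ and an independent event of probability $p_j$. Then $p_j\le\Pr(A_j)\le2p_j$, and Jensen's inequality gives $\mathbb E[\|\theta_j\|\mid A_j]\le J_j$.

On $A_j$, replace $\theta_j$ by $\mathbb E[\theta_j\mid A_j]$. The resulting sum $\bar S$ satisfies $\mathbb E\|\bar S\|^2\le s^2$. Its summands are independent, centered, and bounded by
$$a_jJ_j\le M:=\frac\sigma N\sqrt{\log(eKN^2)}\le C\nu.$$
Moreover, $\Pr(S\ne\bar S)\le2/(KN)$ and $\mathbb E\|S-\bar S\|\le\sum_j4p_ja_jJ_j\le4M/(KN)$. So for every $\mu$,
$$\|\mathbb E\operatorname{clip}_\tau(\mu+S)-\mathbb E\operatorname{clip}_\tau(\mu+\bar S)\|\le\frac{4\min\{\tau,M\}}{KN}.$$
For $m=\|\mu\|\ge M\ge s/\sqrt N$, we have $\tau m/(\tau+s+m)\ge\min\{\tau,M\}/(3N)$. For large $K$, the error is therefore absorbed by (2) applied to $\bar S$. The bound at $\mu=0$ follows from (1). ∎

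## E Proof of Theorem 3 (Convergence of Clip-SGD)

Suppose $m=\|\nabla f(x^t)\|\ge\epsilon$. The clipped gradient has second moment at most $\min\{\tau,m+s\}^2\le4\tau^2(m+s)^2/(\tau+s+m)^2$. By smoothness and Corollary 1,
$$\mathbb E[f(x^{t+1})\mid x^t]\le f(x^t)-\frac{c\gamma\tau m^2}{\tau+s+m}+\frac{2L\gamma^2\tau^2(m+s)^2}{(\tau+s+m)^2}.$$
With the same $c$, choose
$$\gamma=\frac{c\,\epsilon^2(\tau+s+\epsilon)}{4L\tau(s+\epsilon)^2}.$$
This expression increases in $\epsilon$, so the last term is at most half of the middle one for every $m\ge\epsilon$. Before time $\mathcal T$, each step thus decreases $f$ in expectation by at least $c^2\epsilon^4/(8L(s+\epsilon)^2)$. Summing gives $\mathbb E\mathcal T\le CL\Delta(s+\epsilon)^2/\epsilon^4$. ∎

## F Proof of Theorem 4 and Corollary 2 (Convergence of Clip21-SGD2M)

We bound the iterates by induction, as Islamov et al. (2025) do. We also condition one mixing window into the past, as is usual for Markovian noise (Srikant and Ying, 2019).

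**Parameters.** Let $\ell=\log(12nNT/\alpha)$ and $\bar\rho=3\rho\sqrt\ell$. Let $W=1$ if $\beta=1$, and $W=\lceil2\ell/\beta\rceil$ otherwise. Define
$$\mathcal E=\nu^2+\Lambda^2\Big(\sqrt{\tfrac WT}+\tfrac{W\ell}T+\tfrac\Lambda{\tau T}+\bar\rho^{2/3}+\bar\rho\Big),\qquad h=\frac{c_0\Lambda^3}{\mathcal ET},\qquad\hat\beta=\frac h\tau,\qquad\gamma=\frac{c_0h}{L\Lambda}.$$
The small absolute constant $c_0$ is chosen last, and no other constant depends on it. With $a=hT\bar\rho$,
$$\hat\beta\le1,\quad TWh^2\le c_0^2\Lambda^2,\quad W\ell h\le c_0\Lambda,\quad a\le\Lambda,\quad a^2,h^2\le\mathcal E,\quad L\gamma T\mathcal E=c_0^2\Lambda^2.\tag{8}$$

**Step 1: good rounds.** Let $\bar g^t=\frac1n\sum_ig_i^t$. The difference $g^t-\bar g^t$ depends only on the DP noise, and is Gaussian with covariance $\hat\beta^2t\sigma_\omega^2I/n$. With probability at least $1-\alpha/4$, its norm is at most $a$ for all $t\le T$. We condition on such a realization of the DP noise.

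With probability at least $1-\alpha/4$, all sample noises in rounds $1,\dots,T$ have norm at most $\sigma\sqrt\ell$. Let $\mathcal F_t$ be generated by the samples up to round $t$. Put $\bar\nu=2C_0\nu$ and $K=3+2C_0$. For client $i$, with the index suppressed, define
$$z^t=\nabla f_i(x^t)-g_i^{t-1},\qquad r^t=v_i^t-\nabla f_i(x^t),\qquad u^t=(\|z^t\|-\bar\nu)_+.$$
Then $c_i^t=\operatorname{clip}_\tau(z^t+r^t)$.

Call round $t$ *good* if $\|\nabla f(x^t)\|\le K\Lambda$ and $\|z^t\|\le K\Lambda$ for every client. Round 1 is good because $x^1=x^0$. Let $t'=t+W-1$. If round $t$ is good, then $\|\bar g^{t-1}\|\le2K\Lambda$. For $t\le k\le\min\{t',T\}$, it follows that $\|g^k\|\le2K\Lambda+Wh+a\le C\Lambda$, and so
$$L\|x^{k+1}-x^k\|\le h,\qquad\|z^{k+1}-z^k\|\le2h.\tag{9}$$

Let $\chi(z)=(1-\bar\nu/\|z\|)_+$ and $Y^t=\chi(z^t)\langle z^t,c_i^t\rangle$. The function $\frac12(\|z\|-\bar\nu)_+^2$ is $1$-smooth with gradient $\chi(z)z$. Hence, in a good round,
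$$\tfrac12(u^{t+1})^2\le\tfrac12(u^t)^2-\hat\beta Y^t+L\gamma u^t\|g^t\|+2h^2.\tag{10}$$

**Step 2: drift over one window.** Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that rounds $1,\dots,t$ are good and all sample noises before round $t$ have norm at most $\sigma\sqrt\ell$. Work on $\mathcal G_t$, with $t'\le T$. The momentum recursion and (9) give
$$\|v_i^{t-1}-\nabla f_i(x^t)\|\le B+\sigma\sqrt\ell+h/\beta\le3\Lambda\sqrt{N\ell}.$$
After multiplication by $(1-\beta)^W\le e^{-2\ell}$, this is at most $3\Lambda/T$. Freeze the query point at $x^t$ and set
$$S=\sum_{k=t}^{t'}\beta(1-\beta)^{t'-k}\big(G_i^k(x^t)-\nabla f_i(x^t)\big).$$
Given $\mathcal F_{t-1}$, this sum satisfies the hypotheses of Corollary 1. Unrolling $v_i^{t'}$ and using Assumption 3 with (9),
$$\mathbb E\big[\|r^{t'}-S\|\mid\mathcal F_{t-1}\big]\le3\Lambda/T+2Wh.$$
If $\beta=1$, then $t'=t$ and $r^t=S$, so Assumption 3 is not needed.

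Let $H$ be the Huber function, which is convex, $\tau$-Lipschitz and has gradient $\operatorname{clip}_\tau$. Define
$$F(z,r)=2\chi(z)\big[H(z+r)-H(z/2+r)\big].$$
By convexity,
$$\chi(z)\langle z,\operatorname{clip}_\tau(z/2+r)\rangle\le F(z,r)\le\chi(z)\langle z,\operatorname{clip}_\tau(z+r)\rangle.$$
Since $\|\nabla\chi(z)\|\le1/\|z\|$, the function $F$ is $4\tau$-Lipschitz in each argument. Thus
$$Y^{t'}\ge F(z^{t'},r^{t'})\ge F(z^t,S)-4\tau\big(2Wh+\|r^{t'}-S\|\big).$$
Apply Corollary 1 with $\mu=z^t/2$, noting that $\chi(z^t)=0$ when $\|\mu\|\le C_0\nu$. For an absolute $c_1>0$,
$$\mathbb E[Y^{t'}\mid\mathcal F_{t-1}]\ge\frac{c_1\tau}\Lambda(u^t)^2-C\tau\Big(Wh+\frac\Lambda T\Big),\qquad|Y^{t'}|\le\tau(u^t+2Wh).\tag{11}$$

**Step 3: concentration.** Fix a client and a residue class of $t$ modulo $W$. Along this class, the variables $\mathbf 1_{\mathcal G_t}(\mathbb E[Y^{t'}\mid\mathcal F_{t-1}]-Y^{t'})$ are martingale differences. Use Hoeffding's lemma and Ville's inequality with parameter $c_1/(2\tau\Lambda)$. With probability at least $1-e^{-2\ell}$, every partial sum is at most
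$$\frac{c_1\tau}{2\Lambda}\sum_t\big((u^t)^2+4W^2h^2\big)+\frac{4\tau\Lambda\ell}{c_1},$$
where the sum runs over the same indices. Since $W\le3\ell N$, the union bound over clients and classes costs at most $\alpha/4$. From now on, assume that these events and those of Step 1 hold.

Suppose rounds $1,\dots,t$ are good. Sum over the classes and use (11). The first and last $W-1$ rounds contribute at most $CWh\Lambda$, so
$$\hat\beta\sum_{k\le t}Y^k\ge\frac{c_1h}{2\Lambda}\sum_{k\le t}(u^k)^2-C\big(TWh^2+W\ell h\Lambda\big).$$
Insert this into the sum of (10). For small $c_0$, (8) bounds all error terms by $\Lambda^2/2$, and $c_1h/(2\Lambda)\ge10L\gamma$. Using $u^1\le\Lambda$ and $u\|g\|\le8u^2+\|g\|^2/32$, we obtain for every client
$$\tfrac12(u_i^{t+1})^2+2L\gamma\sum_{k\le t}(u_i^k)^2\le\Lambda^2+\frac{L\gamma}{32}\sum_{k\le t}\|g^k\|^2.\tag{12}$$

**Step 4: closing the induction.** Since $L\gamma\le1/2$, smoothness gives
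$$f(x^{k+1})\le f(x^k)-\tfrac\gamma2\|\nabla f(x^k)\|^2-\tfrac\gamma4\|g^k\|^2+\tfrac\gamma2\|\nabla f(x^k)-g^k\|^2.$$
Also $\|\nabla f(x^k)-g^k\|\le\frac1n\sum_iu_i^k+\bar\nu+h+a$, and the square of this is at most $\frac2n\sum_i(u_i^k)^2+C\mathcal E$. Summing over $k\le t$ and using (8) and (12),
$$L\big(f(x^{t+1})-f^*\big)+\frac{L\gamma}2\sum_{k\le t}\|\nabla f(x^k)\|^2+\frac{L\gamma}5\sum_{k\le t}\|g^k\|^2\le3\Lambda^2.\tag{13}$$
Hence $\|\nabla f(x^{t+1})\|^2\le2L(f(x^{t+1})-f^*)\le6\Lambda^2$. Inserting (13) into (12) gives $u_i^{t+1}\le\sqrt3\Lambda$, so $\|z_i^{t+1}\|\le K\Lambda$. Round $t+1$ is therefore good, and by induction all rounds are. Taking $t=T$ in (13),
$$\frac1T\sum_{t=1}^T\|\nabla f(x^t)\|^2\le\frac{6\Lambda^2}{L\gamma T}=\frac{6\mathcal E}{c_0^2}.\qquad∎$$

**Proof of the Remark.** The argument needs only $\Lambda\ge\sqrt{L\Delta}+B+s+\tau$, and the term $\Lambda/(\tau T)$ in $\mathcal E$ serves only to ensure $\hat\beta\le1$. Delete that term, take $\Lambda=2(\sqrt{L\Delta}+B+s)$, and set $\tau=h\le c_0\Lambda$. ∎

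**Proof of Corollary 2.** Fix a client's sampling randomness. Given the past transcript, $c_i^t$ is a function of its data with norm at most $\tau$. Its messages are thus an adaptive composition of $T$ Gaussian mechanisms with sensitivity $2\tau$. By Bun and Steinke (2016), such a composition is $(z+2\sqrt{z\log(1/\delta)},\delta)$-DP with $z=2T\tau^2/\sigma_\omega^2$. Our choice of $\sigma_\omega$ makes the first parameter at most $\varepsilon_{\rm p}$, and averaging over the sampling randomness preserves the guarantee. Substituting $\sigma_\omega$ into $\rho$ gives the utility bound. ∎
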